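\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MIDI}{\mathrm{MIDI}}

\title{The accuracy attainable in estimating normalized mutual information: exact minimax error and an optimal correction of MIDI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dependence index MIDI of Jain and Murthy estimates Kv{\aa}lseth's measure $KM1$, the mutual information divided by the smaller marginal entropy. It uses a very fine table whose smaller entropy may be close to zero. This article asks how accurately $KM1$ can be estimated from such a table by any method. For $n$ observations on a $K\times L$ table with $K\ge L$ and both entropies at least $h$, the minimax absolute error is shown to be
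\[
\frac12\left(1-\frac{\log(n/K)}{\log(L/h)}\right)_+ +o(1),
\]
provided that $\log(n/K)\gg\log\log n$ and $nh\gg\log n$. The usual plug-in estimate has twice this error. A closed form correction, which does not require $h$, is asymptotically optimal. For tables of polynomial shape, accuracy $\varepsilon$ requires $\max\{1/h,\,K(L/h)^{1-2\varepsilon}\}$ observations, up to a factor $K^{o(1)}$.

The problem is also solved on the data dependent grid of MIDI, whose bin length is $n^c$ times the maximal spacing. At entropy level $n^{-\lambda}$, $0<\lambda<1$, the worst error of the index tends to $(1-c/\lambda)_+$, and the least possible error is half of this. Thus $n^{-c}$ is the entropy down to which the index is reliable for every distribution. For one fixed pair of independent variables, MIDI with the published choice of $c$ converges to $0.9$.
\end{abstract}

\section{Introduction}

Mutual information detects dependence of any form, but its value is hard to interpret without a scale. A common remedy is to divide it by an entropy. The measure $KM1$ of \citet{Kv} divides by the smaller of the two marginal entropies. It equals $0$ for independent variables, and $1$ when either variable determines the other. A reported value such as $0.9$ is therefore read as a nearly functional relationship. Whether this reading is justified depends on how well the ratio can be estimated.

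\subsection{The question raised by MIDI}

\citet{JM} estimate $KM1$ from a histogram and call the result MIDI. One axis is cut into at most about $n^{1-c}$ bins, with a length determined by the maximal spacing. The other is cut into about $\log_{10}n$ bins of equal length. They support the construction by a result on $L_1$ consistency of the histogram, in which the constant $c\in(0,1)$ is arbitrary.

Two features of this construction interact. The table has polynomially many rows. Also, its bins have equal length and not equal probability, so that skewed data can make the denominator of $KM1$ very small. Consistency in $L_1$ does not control a ratio of two small quantities. We therefore ask how small the entropy may be before the index fails, how large the error then becomes, and whether another estimate could do better.

All three questions are answered by one quantity. For a $K\times L$ table with $K\ge L$ and smaller entropy $h$, let
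\begin{equation}\label{delta}
\Delta(h)=\left(1-\frac{\log(n/K)}{\log(L/h)}\right)_+,\qquad a_+=\max(a,0).
\end{equation}
Up to a remainder which is bounded explicitly below, the data locate $KM1$ in an interval of length $\Delta(h)$, and in the worst case no method locates it better. The interval is computed from the plug-in estimate and its denominator. The plug-in estimate can be wrong by the whole length of the interval, while the midpoint is asymptotically minimax.

Section \ref{lit} reviews earlier work and fixes the notation. Section \ref{interval} defines the interval, and Section \ref{upper} proves its validity (Theorem \ref{thInt}). Section \ref{lower} determines the minimax error (Theorem \ref{thMain}). Section \ref{grid} treats the grid of MIDI (Theorem \ref{thMidi}), and Section \ref{algo} lists the steps of the computation. Section \ref{results} gives sample sizes and an example, and Section \ref{conc} concludes. A table of limiting errors and an appendix with the one theorem quoted from other authors are placed at the end.

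\section{Literature survey and normalized dependence measures}\label{lit}

\subsection{Existing results on estimating entropy and mutual information}

The additive error in estimating entropy on $k$ symbols is well understood. The plug-in estimate needs $n\gg k$ observations \citep{Pan}, whereas $n\gg k/\log k$ suffices for better estimates \citep{VV}. \citet{WY} and \citet{JVHW} found the minimax rates. Applied to the numerator and denominator of $KM1$, these rates give consistency when $n$ exceeds both $KL/h$ and $1/h^2$, up to logarithms. They give no information when $n$ is polynomially smaller than $KL/h$, which is where \eqref{delta} is positive. We shall also see that the condition involving $1/h^2$ is unnecessary.

\citet{Bu} and \citet{HJW} determined the additive rate for Kullback--Leibler divergence under a bound on the likelihood ratio. For two columns, one of them rare, their consistency threshold corresponds up to logarithms to the point where \eqref{delta} vanishes. \citet{Her} shows that the information between a sparse feature and a binary target is only partially identified, and measures the ambiguity in nats.

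The results closest in spirit are those of \citet{Batu} and \citet{Val}. They show that the entropy of one distribution, if it is not too small, can be approximated within a factor $\alpha>1$ from about $k^{1/\alpha^2}$ observations, and that this exponent is optimal. Their principle, that frequent symbols can be treated by the plug-in method while rare symbols can only be bounded, also underlies our result. In the present problem three entropies have to be controlled together, on the scale of the smallest of them. Our lower bound uses the method of Poisson mixtures with matching moments, including the change of measure of \citet{WY}.

The upward bias of normalized mutual information is well known in clustering, and corrections have been proposed by \citet{Vinh} and \citet{JKN}. \citet{ZS} study estimation of a standardized mutual information. \citet{LJ} prove consistency of the coefficient of \citet{Res}, whose denominator is the logarithm of a number of bins and cannot be small. We know of no earlier determination of the minimax error of mutual information normalized by an entropy.

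\subsection{Entropy, $KM1$ and minimax error: Definitions}

Logarithms are natural. Throughout, $n\ge16$, $2\le L\le K<n$, and
\[
\ell=\log n,\qquad \tau=\log\log n,\qquad D=\log(n/K).
\]
The letter $C$ denotes an absolute constant which may change between occurrences.

Let $(X,Y)$ have probabilities $p_{xy}$ on a table with $K$ rows and $L$ columns, with marginals $p_x$ and $p_y$. Empty rows and columns are allowed. We write $H_X,H_Y$ for the entropies, $H_{Y|X},H_{X|Y}$ for the conditional entropies, and $I=H_Y-H_{Y|X}$ for the mutual information. Put
\[
H=\min(H_X,H_Y),\qquad U_X=\frac I{H_X},\qquad U_Y=\frac I{H_Y},\qquad
\kappa=\frac IH=\max(U_X,U_Y),
\]
with $0/0=0$. Thus $\kappa$ is $KM1$.

A hat denotes the same quantity for the empirical distribution of $n$ independent observations. In particular $\hat\kappa$ is the plug-in estimate. For $Q$ equal to $I$ or to one of the four entropies $H_X,H_Y,H_{Y|X},H_{X|Y}$, let $\bar Q=\E\hat Q$. We put $\bar U_X=\bar I/\bar H_X$, $\bar U_Y=\bar I/\bar H_Y$ and $\bar\kappa=\max(\bar U_X,\bar U_Y)$.

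For $0<h\le1/2$, the worst error of an estimate $T$ and the minimax error are
\[
R_h(T)=\sup_{p:\,H\ge h}\E|T-\kappa|,\qquad R_h=\inf_TR_h(T).
\]

\subsection{The index MIDI}\label{defmidi}

Fix $0<c<1$ and consider $n$ independent observations from a distribution on $\mathbb R^2$. Let $S$ be the largest gap between consecutive ordered $x$ values. Starting from the smallest value, the observed $x$ range is cut into bins of length $n^cS$. The observed $y$ range is cut into $\lceil\log_{10}n\rceil$ equal bins. An axis with zero range has one bin. The $x$ range is at most $(n-1)S$, so the grid fits in a table with
\begin{equation}\label{KL}
K=\lceil n^{1-c}\rceil,\qquad L=\lceil\log_{10}n\rceil .
\end{equation}
The index $\MIDI_x$ is $\hat\kappa$ for this table. Exchanging the axes gives $\MIDI_y$, and $\MIDI=\max(\MIDI_x,\MIDI_y)$.

We extend the outer bins to infinity. Let $\kappa_n$ and $H_n$ be the values of $\kappa$ and $H$ computed from the true probabilities of the cells. Thus $\kappa_n$ is the quantity of which $\MIDI_x$ is the empirical version. It is random because the grid is random.

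\section{Proposed interval estimate of $KM1$: properties and implementation}

\subsection{Calculating the interval and the corrected estimate}\label{interval}

For $0<h\le\log L$ let
\[
\Lambda(h)=\log\frac Lh,\qquad
\Delta(h)=1-\min\Big(1,\frac D{\Lambda(h)}\Big),\qquad
\rho(h)=\min\Big(1,\frac\ell{\Lambda(h)}\Big),
\]
and let $\Delta(0)=1$, $\rho(0)=0$. The proposed interval $J$ and its midpoint $\kappa^*$ are given by
\begin{equation}\label{J}
\kappa^+=1-\rho(\hat H)(1-\hat\kappa),\qquad
J=[\kappa^+-\Delta(\hat H),\ \kappa^+],\qquad
\kappa^*=\kappa^+-\tfrac12\Delta(\hat H).
\end{equation}
Since $1-\rho\le\Delta$, the interval always contains $\hat\kappa$. When $n\hat H\ge L$ it is simply $[\hat\kappa-\Delta(\hat H),\hat\kappa]$. The factor $\rho$ is needed when the sample can also miss a fixed fraction of the denominator.

\subsection{Validity of the proposed interval}\label{upper}

Lemmas \ref{lemG}, \ref{lemCond} and \ref{lemMean} compare the expected empirical entropies with the true ones. Lemma \ref{lemConc} controls the fluctuations. In each case the error has to be small relative to the entropy.

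For $0<p\le1$ and $N\sim\mathrm{Bin}(n,p)$ define
\[
G(p)=\E\Big[\frac N{np}\log\frac N{np}\Big].
\]
Then $pG(p)=\E[(N/n)\log(N/n)]-p\log p$. Hence the entropy of any distribution $(p_z)$ exceeds its expected empirical entropy by exactly $\sum_zp_zG(p_z)$.

\begin{lemma}\label{lemG}
The function $G(p)$ is nonincreasing and $G(p)+\log p$ is nondecreasing. With $v=\log(1/p)$,
\[
G(p)\le\log\Big(1+\frac1{np}\Big),\qquad (v-\ell)_+\le G(p)\le(v-\ell)_++\frac v\ell .
\]
\end{lemma}

\begin{proof}
Let $p<p'$. Obtain $N$ from $N'\sim\mathrm{Bin}(n,p')$ by keeping each success with probability $p/p'$. Then $\E[N/(np)\mid N']=N'/(np')$, and convexity of $z\log z$ gives $G(p)\ge G(p')\ge G(1)=0$.

Size biasing the binomial gives $G(p)=\E\log(N^*/(np))$, where $N^*=1+\mathrm{Bin}(n-1,p)$. It follows that $G(p)+\log p$ is nondecreasing and that $G(p)\ge v-\ell$. Jensen's inequality gives $G(p)\le\log\frac{1+(n-1)p}{np}$. This proves the first upper bound, and also
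\[
v-G(p)\ge f(v):=-\log\big(n^{-1}+(1-n^{-1})e^{-v}\big).
\]
The function $f$ is concave and increasing, with $f(0)=0$ and $f(\ell)\ge\ell-1$. So $f(v)\ge(1-1/\ell)\min(v,\ell)$, which proves the second upper bound.
\end{proof}

From now on $t=\log(1/p_X)$ and $v=\log(1/p_Y)$ are random variables, with means $H_X$ and $H_Y$. The next lemma does not use the assumption $L\le K$.

\begin{lemma}\label{lemCond}
$0\le H_{Y|X}-\bar H_{Y|X}\le\E(v-D)_++3H_Y/D$.
\end{lemma}

\begin{proof}
Conditional entropy is concave in the joint distribution, which gives the first inequality. For the second, write
\[
H_{Y|X}-\bar H_{Y|X}=\sum_y\sum_xp_{xy}\,[G(p_{xy})-G(p_x)].
\]
Consider a column with $0<p_y\le1/2$, and let $v_y=\log(1/p_y)$. By Lemma \ref{lemG} and Jensen's inequality, its contribution is at most
\[
p_y\log\Big(1+\frac K{np_y}\Big)=p_y\log(1+e^{v_y-D})\le p_y\big[(v_y-D)_++e^{-|v_y-D|}\big].
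\]
We have $e^{-|v_y-D|}\le2v_y/D$. This is clear when $v_y\ge D/2$. Otherwise it follows from $e^{-D/2}\le2/(eD)$ and $v_y\ge\log2$. These columns therefore contribute at most $\E(v-D)_++2H_Y/D$.

There may be one further column, with $p_y=1-q>1/2$. Its contribution is at most $K/n=e^{-D}$, because $pG(p)\le1/n$. It is also at most
\[
\sum_xp_{xy}\log(p_x/p_{xy})\le\sum_x(p_x-p_{xy})=q,
\]
because $G(p)+\log p$ is nondecreasing. Let $z=\min(q,e^{-D})$. The entropy $H_Y$ is at least the binary entropy of $q$, hence at least that of $z$. So $H_Y\ge z\log(1/z)\ge zD$, and this column contributes at most $H_Y/D$.
\end{proof}

\begin{lemma}\label{lemMean}
Suppose $\ell\ge12$ and $nH\ge\ell$. Then $H_X/3\le\bar H_X\le H_X$, $H_Y/3\le\bar H_Y\le H_Y$, and
\[
-\Delta(H)-\frac{C\tau}D\ \le\ \kappa-\big[1-\rho(H)(1-\bar\kappa)\big]\ \le\ \frac{C\tau}D .
\]
\end{lemma}

\begin{proof}
Let $A=\Lambda(H)+\tau$ and $A'=A+\log(K/L)$. The assumption gives $A\le A'\le2\ell$, so $\rho'=\min(1,\ell/A)\ge1/2$. Since $p\,(\log(1/p)-A)_+\le e^{-A}$ for every $p$,
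\begin{equation}\label{tail}
\E(v-A)_+\le Le^{-A}=H/\ell .
\end{equation}
For $d>0$ we have $\min(v,d)\ge\min(1,d/A)\min(v,A)$. Hence
\begin{equation}\label{trunc}
\E\min(v,d)\ge\min(1,d/A)\,H_Y-H/\ell .
\end{equation}
The same statements hold for $t$, with $A'$ and $H_X$.

Put $H^\circ=\E\min(v,\ell)$. Lemma \ref{lemG} gives $H^\circ-H_Y/\ell\le\bar H_Y\le H^\circ\le H_Y$. By \eqref{trunc}, $\bar H_Y\ge(1/2-2/\ell)H_Y\ge H_Y/3$. The argument for $X$ is the same.

\emph{Lower bound.} Since $\bar H_{Y|X}=(1-\bar U_Y)\bar H_Y$, Lemma \ref{lemCond} gives
\begin{equation}\label{Ilow}
I\ge\E\min(v,D)-(1-\bar U_Y)H^\circ-3H_Y/D .
\end{equation}
We claim that
\begin{equation}\label{Ulow}
U_Y\ge\min(1,D/A)-\min(1,\ell/A)(1-\bar U_Y)-4/D .
\end{equation}
If $A\le\ell$, this follows from \eqref{trunc}, \eqref{Ilow} and $H^\circ\le H_Y$. If $A>\ell$, put $b=D/\ell-(1-\bar U_Y)\le1$. The claim then reads $U_Y\ge b\ell/A-4/D$, which is trivial for $b<0$. For $b\ge0$, use $\min(v,D)\ge(D/\ell)\min(v,\ell)$ in \eqref{Ilow} to get $I\ge bH^\circ-3H_Y/D$, and apply \eqref{trunc} with $d=\ell$.

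Exchanging the variables adds $\log(K/L)\ge0$ to both $D$ and $A$. Such a change does not decrease the right side of \eqref{Ulow}. Thus \eqref{Ulow} also holds for $U_X,\bar U_X$ with the original $D$ and $A$. Taking maxima,
\begin{equation}\label{klow}
\kappa\ge\min(1,D/A)-\rho'(1-\bar\kappa)-4/D .
\end{equation}

\emph{Upper bound.} Let $u=\min(t,v)$, so that $\E u\le H$. As $G$ is nonincreasing and $p_{xy}\le\min(p_x,p_y)$,
\[
I-\bar I=\E[G(p_X)+G(p_Y)-G(p_{XY})]\le\E G(e^{-u})\le\E(u-\ell)_++H/\ell .
\]
Moreover $(u-\ell)_+\le u-\rho'\min(u,A)\le(1-\rho')u+(v-A)_+$. By \eqref{tail},
\[
I-\bar I\le(1-\rho'+2/\ell)H.
\]
Let $Q=H-I$ be the conditional entropy of the variable with the smaller entropy. We have $\bar Q\le Q$ and $Q+\bar I\ge(\rho'-2/\ell)H$. Therefore
\begin{equation}\label{kup}
1-\bar\kappa\le\frac{\bar Q}{\bar Q+\bar I}\le\frac Q{Q+\bar I}\le\frac{1-\kappa}{\rho'-2/\ell}.
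\end{equation}
Finally, $a\mapsto\min(1,d/a)$ has Lipschitz constant $1/d$. So $A$ may be replaced by $\Lambda(H)$ in \eqref{klow} and \eqref{kup} at a cost $C\tau/D$.
\end{proof}

\begin{lemma}\label{lemConc}
Let $s\ge1$. With probability at least $1-8e^{-s}$, each $Q\in\{H_X,H_Y,H_{X|Y},H_{Y|X}\}$ satisfies
\begin{equation}\label{conc1}
|\hat Q-\bar Q|\le3\sqrt{s\ell\bar Q/n}+8s\ell/n .
\end{equation}
Changing one observation changes $\hat Q$ by at most $2\ell/n$.
\end{lemma}

\begin{proof}
It is enough to treat $H_{Y|X}$, because an entropy is a conditional entropy given a constant. Let $N_x$ and $N_{xy}$ be the counts, and let
\[
F=n\hat H_{Y|X}=\sum_xN_x\log N_x-\sum_{x,y}N_{xy}\log N_{xy}=\sum_{j=1}^n\log\frac{N_{x_j}}{N_{x_jy_j}} .
\]
Let $F_j$ be the same function of the counts with observation $j$ deleted. Then $F-F_j=\phi(N_{x_j})-\phi(N_{x_jy_j})$, where $\phi(k)=k\log k-(k-1)\log(k-1)$. For $k\ge1$,
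\[
0\le\phi(k+1)-\phi(k)=(k+1)\log\frac{k+1}k-(k-1)\log\frac k{k-1}\le2\log\frac{k+1}k ,
\]
the subtracted term being zero for $k=1$. Hence $0\le F-F_j\le2\log(N_{x_j}/N_{x_jy_j})\le2\ell$ and $\sum_j(F-F_j)\le2F$. This proves the last assertion. Theorem \ref{thSB} of the appendix applies to $Z=F/(2\ell)$. Taking $z=2\sqrt{s\E Z}+4s$ there gives \eqref{conc1} with failure probability at most $2e^{-s}$ for each $Q$.
\end{proof}

Lemmas \ref{lemMean} and \ref{lemConc} together give the following theorem.

\begin{theorem}\label{thInt}
For every distribution with $H>0$ and every $s\ge1$, with probability at least $1-8e^{-s}$,
\begin{equation}\label{main1}
\operatorname{dist}(\kappa,J)+|\Delta(\hat H)-\Delta(H)|+|\rho(\hat H)-\rho(H)|
\le C\left(\frac\tau D+\sqrt{\frac{s\ell}{nH}}\right).
\end{equation}
\end{theorem}

\begin{proof}
The left side is at most $3$. By enlarging $C$, we may assume that $\ell\ge12$ and that $\epsilon=\sqrt{s\ell/(nH)}$ is below a small absolute constant. Then Lemma \ref{lemMean} applies. On the event \eqref{conc1}, both $\hat H_Y$ and $\hat H_{Y|X}$ are within $C\epsilon\bar H_Y$ of their means, and likewise with the variables exchanged. Thus $|\hat\kappa-\bar\kappa|\le C\epsilon$ and $H/6\le\hat H\le2H$. The latter bounds the last two terms on the left of \eqref{main1} by $C/D$. Lemma \ref{lemMean} now bounds the first.
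\end{proof}

\subsection{Minimax optimality of the proposed estimate}\label{lower}

We construct two random tables which the data cannot distinguish, and whose values of $\kappa$ differ by about $\Delta(h)$. In one table the mass of the rare columns is spread thinly. In the other it lies on cells which are just too light to be recognized. Lemma \ref{lemMom} supplies the cell weights, and Lemma \ref{lemTab} arranges them in a table.

For a discrete variable $W\ge0$ with mean $\mu>0$, its size biased version $V$ is defined by $\Pr(V=w)=w\Pr(W=w)/\mu$.

\begin{lemma}\label{lemMom}
Let $n$ exceed a suitable absolute constant, let $n^{-2}\le\mu\le\ell^{-6}$, and put $w_0=\mu$, $w_1=\mu+\ell^{-6}$. There are discrete variables $W^{(0)},W^{(1)}$ with mean $\mu$ and values in $\{0\}\cup[\mu,\ell^{-2}]$ having the following properties.
\begin{enumerate}
\item[(a)] The mixed Poisson laws with random means $2W^{(0)}$ and $2W^{(1)}$ are within $n^{-3}$ in total variation.
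\item[(b)] For $1\le k\le n$, let $\Sigma_k$ be the sum of one size biased copy and $k-1$ ordinary copies of $W^{(j)}$, all independent. Then
\[
\E\left|\log\frac{\Sigma_k}{\max(w_j,k\mu)}\right|\le C\tau,\qquad
\E\left|\log\frac{1+\Sigma_k}{1+k\mu}\right|\le C\tau .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=\lceil\ell\rceil$ and $\gamma=1/\ell$. Lagrange interpolation at $\gamma,1^2,2^2,\dots,r^2$ gives
\[
f(0)=a_0f(\gamma)+\sum_{i=1}^ra_if(i^2)
\]
for all polynomials $f$ of degree at most $r$. Here $a_0>0$ and, for $i\ge1$,
\[
|a_i|=\frac\gamma{i^2-\gamma}\cdot\frac{2(r!)^2}{(r-i)!\,(r+i)!}\le\frac{4\gamma}{i^2}.
\]
So $\sum_{i\ge1}|a_i|\le7\gamma$. Move the terms with negative coefficients to the left, and divide by the common total of the coefficients on each side, which is at least $1$. We obtain variables $\xi_0,\xi_1\in[0,r^2]$ with equal moments up to order $r$. Each of the events $\xi_0=0$ and $\xi_1=\gamma$ has probability at least $1-7/\ell$.

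Put $V^{(j)}=\mu+\ell^{-5}\xi_j\in[\mu,\ell^{-2}]$. Define $\Pr(W^{(j)}=w)=(\mu/w)\Pr(V^{(j)}=w)$ for $w>0$, and place the remaining mass at zero. Then $W^{(j)}$ has mean $\mu$ and size biased version $V^{(j)}$. The moments of $W^{(0)}$ and $W^{(1)}$ agree up to order $r+1$. Expanding the exponential in $\E[e^{-2W}(2W)^k/k!]$ and summing the absolute differences over $k$ bounds the distance in (a) by
\[
\sum_{i>r}\frac{(4\ell^{-2})^i}{i!}\le\ell^{-\ell}\le n^{-3}.
\]

For (b), let $\sigma=\max(w_j,k\mu)$. Both $\Sigma_k$ and $\sigma$ lie in $[n^{-2},n]$. Events of probability $O(1/\ell)$ therefore contribute $O(1)$ to the first expectation. On the event $V^{(j)}=w_j$ we have $\Sigma_k/\sigma\le1+\Sigma'/\sigma$, where the sum $\Sigma'$ of the ordinary copies has mean at most $\sigma$. So the positive part of $\log(\Sigma_k/\sigma)$ has bounded mean. For the negative part there are three cases.
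\begin{itemize}
\item If $j=0$, each summand equals $\mu$ with probability at least $1-7/\ell$. By Markov's inequality, $\Sigma_k\ge k\mu/2=\sigma/2$ except with probability $14/\ell$.
\item If $j=1$ and $k\mu\le1$, then $\Sigma_k\ge w_1\ge\ell^{-6}\sigma$ except with probability $7/\ell$.
\item If $j=1$ and $k\mu>1$, then $\E\Sigma_k\ge\sigma>1$ and $\operatorname{Var}\Sigma_k\le\ell^{-2}\E\Sigma_k$. So $\Sigma_k\ge\sigma/2$ except with probability $4\ell^{-2}$.
\end{itemize}
This proves the first bound. The second follows from $|\log\frac{1+a}{1+b}|\le|\log\frac ab|$ and $1\le\frac{1+\sigma}{1+k\mu}\le2$.
\end{proof}

\begin{lemma}\label{lemTab}
Let $n$ exceed a suitable absolute constant, let $\ell/n\le h\le1/2$, and suppose $\Delta(h)\ge18\tau/D$. There are random distributions $P_0,P_1$ on the $K\times L$ table, and numbers $\kappa_1$ and $\kappa_0=\kappa_1-\Delta(h)$, such that
\[
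\Pr\big(H(P_j)<h\big)+\E|\kappa(P_j)-\kappa_j|\le C\tau/D\qquad(j=0,1).
\]
The unconditional laws of samples of size $n$ from $P_0$ and from $P_1$ are within $5/n$ in total variation. If $\Lambda(h)>\ell$, then $\kappa_1\ge1-1/D$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(h)$. The assumption implies $\Lambda>D\ge18\tau$ and $\log\frac{KL}{nh}=\Lambda-D\ge18\tau$. In particular $\ell^9\le K\le n\ell^{-18}$. Put
\[
K'=\lfloor K/2\rfloor,\qquad L'=L-1,\qquad m=nh/8,\qquad\mu=m/(K'L').
\]
Then $1\le m\le n/16$ and $n^{-2}\le\mu\le\ell^{-6}$.

Number the columns $0,\dots,L'$ and assign weights as follows. Each of the first $K'$ rows has weight $1$ in column $0$, and independent copies $W_{xy}$ of $W^{(j)}$ in the other columns. Each of the next $K'$ rows has weight $n/K'$ in column $0$. All remaining weights are zero. Let $M=\sum W_{xy}$. Dividing by the total weight $\Omega=n+K'+M$ defines $P_j$. We have $\E M=m$ and $\operatorname{Var}M\le m\ell^{-2}$, so
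\begin{equation}\label{M}
\E(M/m-1)^2\le\ell^{-2}.
\end{equation}

\emph{The samples.} Given the weights, generate independent Poisson counts with means equal to twice the weights. By Lemma \ref{lemMom}(a), the two laws of the array of counts are within $KLn^{-3}\le1/n$. The total count is at least $n$ except with probability $2/n$. On that event, listing the counted points in random order and keeping the first $n$ gives an independent sample from $P_j$. This proves the assertion on total variation.

\emph{The entropies.} Let $W_{x\cdot}$ and $W_{\cdot y}$ be the row and column sums of the $W_{xy}$. Directly from the definitions,
\begin{align*}
\Omega H_Y&=\sum_{x,y}W_{xy}\log\frac\Omega{W_{\cdot y}}+(\Omega-M)\log\frac\Omega{\Omega-M},\\
\Omega H_{Y|X}&=\sum_{x,y}W_{xy}\log\frac{1+W_{x\cdot}}{W_{xy}}+\sum_x\log(1+W_{x\cdot}).
\end{align*}
The last term in each line lies in $[0,M]$. Inside an expectation, the factor $W_{xy}/\mu$ replaces $W_{xy}$ by its size biased version. Hence Lemma \ref{lemMom}(b) applies to $W_{\cdot y}$, $W_{x\cdot}$ and $W_{xy}$, with $k=K'$, $L'$ and $1$ respectively. By \eqref{M}, $\E[(M/m)\log(\Omega/n)]\le C$, and a factor $M/m$ multiplying a constant of size $O(\ell)$ may be dropped at a bounded mean cost. We obtain
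\[
\frac{\Omega H_Y}m\simeq\log\frac n{\max(w_j,K'\mu)},\qquad
\frac{\Omega H_{Y|X}}m\simeq g+\log\frac1{w_j},\qquad g=\log\Big(1+\frac m{K'}\Big),
\]
where $\simeq$ means that the mean absolute difference is at most $C\tau$. Substituting $w_j$,
\begin{equation}\label{pairs}
\frac\Omega m\,(H_Y,\ H_{Y|X})\simeq
\begin{cases}
(\Lambda,\ g+\Lambda-D),&j=0,\\
(\min(\Lambda,\ell),\ g),&j=1.
\end{cases}
\end{equation}
If $\Lambda>\ell$ then $nh<L\le K$, so $g\le1$. In every case, therefore, $g/\min(\Lambda,\ell)$ is within $1/D$ of $g/\Lambda$. Put $\kappa_1=1-g/\Lambda$. This satisfies the last assertion of the lemma.

For $\theta\in[0,1]$ and $b'>0$ we have $|\theta-a'/b'|\le(|\theta b-a'|+|b-b'|)/b'$. Apply this with $\theta=1-U_Y$ and $b=\Omega H_Y/m$. Since $\min(\Lambda,\ell)\ge D$, \eqref{pairs} gives $\E|U_Y-\kappa_j|\le C\tau/D$.

It remains to identify the smaller entropy. By \eqref{M} and \eqref{pairs}, except with probability $C\tau/D$ we have $M\le1.1m$ and $\Omega H_Y/m\ge D/2\ge9$. Then $\Omega\le1.1n$, so $H_Y\ge9h/8.8\ge h$. Also, as $K$ is large,
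\[
H_Y\le\log2+0.07\log K\le0.9\log K'\le H_X .
\]
On this event $\kappa=U_Y$ and $H\ge h$.
\end{proof}

Theorem \ref{thInt} and Lemma \ref{lemTab} now determine the minimax error.

\begin{theorem}\label{thMain}
Let $n\ge16$, $2\le L\le K<n$ and $0<h\le1/2$. Put
\[
\eta=\frac{\log\log n}{\log(n/K)}+\sqrt{\frac{\log n}{nh}} .
\]
Then, with absolute implied constants,
\[
R_h=\tfrac12\Delta(h)+O(\eta),\qquad
R_h(\kappa^*)=\tfrac12\Delta(h)+O(\eta),\qquad
R_h(\hat\kappa)=\Delta(h)+O(\eta).
\]
In addition, $\frac12-\frac{2nh}{\log n}\le R_h\le\frac12$.
\end{theorem}

\begin{proof}
Integrating the tail bound of Theorem \ref{thInt} shows that the left side of \eqref{main1} has mean at most $C\eta$ whenever $H\ge h$. The estimate $\kappa^*$ is the midpoint of $J$, the estimate $\hat\kappa$ belongs to $J$, and $\Delta(H)\le\Delta(h)$. This gives the three upper bounds.

For the lower bounds we may assume the hypotheses of Lemma \ref{lemTab}, since otherwise $\Delta(h)\le C\eta$. Let $\E_j$ denote expectation over $P_j$ and its sample. An estimate $T$ may be taken to have values in $[0,1]$. Integrating $|T-\kappa_0|+|T-\kappa_1|\ge\Delta(h)$ over the common part of the two sample laws gives
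\begin{equation}\label{two}
2R_h(T)+C\eta\ge\E_0|T-\kappa_0|+\E_1|T-\kappa_1|\ge\Delta(h)(1-5/n).
\end{equation}

For the plug-in estimate, Theorem \ref{thInt} and Lemma \ref{lemTab} give
\[
\E_1[\rho(H)(1-\hat\kappa)]\le1-\kappa_1+C\eta .
\]
If $\Lambda(h)\le\ell$, then $\rho(H)=1$ on $\{H\ge h\}$. Otherwise $\rho(H)\ge1/2$ on that event and $1-\kappa_1\le1/D$. In both cases $\E_1\hat\kappa\ge\kappa_1-C\eta$. The same bound holds for $\E_0\hat\kappa$, as the sample laws are close. But $\E_0\kappa\le\kappa_1-\Delta(h)+C\eta$. Hence $R_h(\hat\kappa)\ge\Delta(h)-C\eta$.

For the last assertion, the constant estimate $1/2$ gives the upper bound. The lower bound is trivial unless $nh<\ell$. In that case choose $q\le1/2$ with binary entropy $h$. Then $q\le h\le n^{-1/2}$, so $q\le h/\log(1/q)\le2h/\ell$. Two Bernoulli$(q)$ variables have $\kappa=0$ if they are independent and $\kappa=1$ if they are equal. The corresponding sample laws are within $2nq$. The argument of \eqref{two} gives $R_h\ge(1-2nq)/2$.
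\end{proof}

The length of $J$ is optimal as well when $\eta\to0$. Suppose an interval comes within $o(1)$ of $\kappa$ with probability tending to one, uniformly over $H\ge h$. Under either law of Lemma \ref{lemTab} it must come within $o(1)$ of both $\kappa_0$ and $\kappa_1$. Its worst expected length is therefore at least $\Delta(h)-o(1)$.

\subsection{Accuracy on the grid obtained from the maximal spacing}\label{grid}

Theorem \ref{thMain} concerns a fixed table, while the grid of MIDI is chosen from the data. However, that grid is determined by six observations. This allows a sample compression argument in the manner of \citet{LW}. The lower bound needs a separate construction, since the cells can no longer be prescribed.

We use the notation of Section \ref{defmidi}, and compute $J$ and $\kappa^*$ with $K,L$ as in \eqref{KL}. For $0<\lambda<1$ and any function $T$ of the unbinned sample, put
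\[
r_n(T)=\sup_P\E\big[\,|T-\kappa_n|\,\mathbf 1\{H_n\ge n^{-\lambda}\}\big],
\]
where $P$ ranges over all distributions on $\mathbb R^2$.

\begin{theorem}\label{thMidi}
Fix $0<c<1$.
\begin{enumerate}
\item[(a)] For $n\ge n_0(c)$ and every $P$, with probability at least $1-8n^{-2}$, inequality \eqref{main1} holds for $\kappa=\kappa_n$ and $H=H_n$ with $s=8\ell$.
\item[(b)] Fix $0<\lambda<1$ and let $\delta=(1-c/\lambda)_+$. As $n\to\infty$,
\[
r_n(\MIDI_x)\to\delta,\qquad r_n(\kappa^*)\to\delta/2,\qquad\inf_Tr_n(T)\to\delta/2 .
\]
The limits are unchanged if $P$ is required to have a density on the unit square.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix an ordered list of six indices, with repetitions allowed. Construct a grid as if these observations were the two extremes in $x$, the two ends of the largest gap, and the two extremes in $y$. If this does not give a grid with at most $K$ rows, use a single cell.

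Replace the listed observations in the sample by independent copies. Given the original listed observations, the grid is fixed and the modified sample consists of independent draws from $P$. So \eqref{conc1} holds for it with $s=8\ell$, except with probability $8n^{-8}$. Restoring the original observations changes each empirical entropy by at most $12\ell/n$. Thus \eqref{conc1} holds for the original sample with $10$ in place of $8$. This is all that the proof of Theorem \ref{thInt} requires. A union bound over the $n^6$ lists includes the actual grid.

(b) We have $D\sim c\ell$ and $\Lambda(n^{-\lambda})\sim\lambda\ell$, so $\Delta(n^{-\lambda})\to\delta$. The upper bounds follow from (a). For the lower bounds assume $\lambda>c$.

Let $m=n^{1-\lambda}$ and $\mu=m/K$. Take independent copies $W_1,\dots,W_K$ of $W^{(j)}$ from Lemma \ref{lemMom}, with sum $M$. Define a pair $(A,Z)$ by
\[
\Pr(A=a,Z=0)=\frac{n/K}{n+M},\qquad\Pr(A=a,Z=1)=\frac{W_a}{n+M}\qquad(1\le a\le K).
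\]
Given $(A,Z)$, let $X$ be uniform on $[(A-1)/K,A/K)$. Independently, let $Y$ be uniform on $[0,1/n]$ if $Z=0$ and on $[1-1/n,1]$ if $Z=1$. This defines a random density on the unit square. As in Lemma \ref{lemTab}, the sample laws for $j=0$ and $j=1$ are within $5/n$, and $M/m\to1$ in probability. So $q=\Pr(Z=1)=(1+o_P(1))n^{-\lambda}$.

The density of $X$ lies between $1/2$ and $2$. With probability tending to one, both values of $Z$ occur, and no interval of length $8\ell/n$ in $[0,1]$ is free of $x$ values. The latter follows from a union bound over a fixed mesh of intervals of length $4\ell/n$. On this event $1/(2n)\le S\le8\ell/n$, and the column of the grid is equivalent to $Z$.

Hold such a grid fixed, and let $B$ be the row of a new point. Every row has probability at most $C\ell/K$. Each value of $A$ is compatible with at most four rows, because $n^cS\ge1/(2K)$. Let $H_1$ be the entropy of $A$ given $Z=1$. Write $I(B;Z)$ as the average over $Z$ of the divergence of the conditional law of $B$ from its marginal law. Keeping only $Z=1$ gives
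\[
I(B;Z)\ge q\,[\log(K/(C\ell))-H_1-\log4].
\]
In the corresponding expression for $I(A;Z)$, the term $Z=0$ is at most $(1-q)\log\frac1{1-q}\le q$. Since $X$ is independent of $Z$ given $A$,
\[
I(B;Z)\le I(A;Z)\le q\,[\log(2K)-H_1]+q .
\]
By Lemma \ref{lemMom}(b) with $k=1$,
\[
H_1=\sum_a\frac{W_a}M\log\frac M{W_a}=\log\frac m{w_j}+O_P(\tau).
\]
Hence $I(B;Z)/q=\log(w_j/\mu)+O_P(\tau)=j(\lambda-c)\ell+O_P(\tau)$. The row entropy tends to infinity, while the column entropy is $(1+o_P(1))q\lambda\ell$. Therefore $H_n\ge n^{-\lambda}$ with probability tending to one, and $\kappa_n\to j\delta$ in probability.

The argument of \eqref{two} gives $\liminf_n\inf_Tr_n(T)\ge\delta/2$. Finally, $\rho(H_n)=1$ on $\{H_n\ge n^{-\lambda}\}$ for large $n$. So (a) gives $\MIDI_x\ge\delta-o_P(1)$ for $j=1$. The same holds for $j=0$, where $\kappa_n\to0$. Thus $\liminf r_n(\MIDI_x)\ge\delta$.
\end{proof}

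By part (a) and the Borel--Cantelli lemma, for every distribution
\[
(\MIDI_x-\kappa_n)\,\mathbf 1\{H_n\ge n^{-c}\}\to0\quad\text{almost surely}.
\]
By part (b), no estimate is uniformly consistent down to any smaller power of $n$. The same statements hold for $\MIDI_y$ on its own grid.

\subsection{Algorithm}\label{algo}
\begin{enumerate}
\item Compute $\hat\kappa=\MIDI_x$ and retain its denominator $\hat H$.
\item With $K,L$ from \eqref{KL}, compute $\Delta(\hat H)$ and $\rho(\hat H)$.
\item Form the interval $J$ and its midpoint $\kappa^*$ by \eqref{J}.
\item Do the same for $\MIDI_y$.
\item For the maximum of the two population values, report the interval from the larger lower end to the larger upper end.
\end{enumerate}
This adds a constant number of arithmetic operations to the calculation of MIDI. The guarantee for each interval includes the remainder in \eqref{main1}.

\section{Results}\label{results}

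\subsection{Sample size required for a given accuracy}

\begin{corollary}
Fix $0<\varepsilon<1/2$. Let $K\to\infty$ with $2\le L\le K$, $h\le1/2$, $L=K^{a+o(1)}$ and $h=K^{-b+o(1)}$, where $a+b>0$. The least $n$ for which the minimax error is at most $\varepsilon$ equals
\[
K^{o(1)}\max\big\{1/h,\ K(L/h)^{1-2\varepsilon}\big\}.
\]
\end{corollary}

\begin{proof}
Take $n=\lceil K^\nu\rceil$ with $\nu>1$. By Theorem \ref{thMain}, $R_h\to1/2$ if $\nu<b$, and $R_h\to\frac12(1-\frac{\nu-1}{a+b})_+$ if $\nu>b$. The limit crosses $\varepsilon$ at $\nu=\max\{b,1+(1-2\varepsilon)(a+b)\}>1$. The minimax error is nonincreasing in $n$, which completes the proof.
\end{proof}

For example, consider a square table with entropy bounded below. An error of $0.1$ is attainable from $K^{1.8+o(1)}$ observations. At that sample size the plug-in estimate has worst error $0.2+o(1)$, and it reaches $0.1$ at $K^{1.9+o(1)}$.

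\subsection{A fixed distribution with a heavy tail}

Table \ref{tab} lists the limits of Theorem \ref{thMidi} for $c=0.1$, the value used by \citet{JM}. As $\lambda\uparrow1$ the error approaches $1-c$. The distributions in the lower bound change with $n$, but the value $1-c$ already occurs for a simple fixed distribution. It has unbounded support, and so lies outside the assumptions of their density estimation result.

\begin{proposition}
Let $X$ be uniform on $(0,1)$ and let $\Pr(Y>y)=1/y$ for $y\ge1$. Then $\MIDI\to1-c$ in probability, both when $X$ and $Y$ are independent and when $Y=1/X$.
\end{proposition}

\begin{proof}
Each statement below holds with probability tending to one. The largest $y$ value exceeds $n/\ell$ and the smallest is below $2$. So the first cut on the $y$ axis exceeds $n/\ell^2$. By Markov's inequality, the number $m$ of observations outside the first column satisfies $1\le m\le\ell^3$.

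Every row except the last contains at least $n^c-1$ observations, by the definition of $S$. Since $S\le8\ell/n$, a binomial tail bound on a fixed mesh shows that every row contains at most $Cn^c\ell$ observations. None of the $m$ observations is in the last row. Under independence this fails with probability $O(n^{c-1}\ell^4)+o(1)$, and for $Y=1/X$ they are all in the first row.

Each of the $m$ observations therefore contributes $\ell+O(\tau)$ to $n\hat H_Y$ and $c\ell+O(\tau)$ to $n\hat H_{Y|X}$. The other observations together contribute at most $m$ to either sum. Since $\hat H_X\to\infty$, we get $\MIDI_x\to1-c$.

The ratio of the second largest $y$ value to the largest is uniform on $(0,1)$. So the largest $y$ gap exceeds $1/\ell$ times the $y$ range. After exchanging the axes there is a single $y$ bin, and $\MIDI_y=0$ by the convention $0/0=0$.
\end{proof}

\section{Conclusion and Future work}\label{conc}

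The accuracy with which $KM1$ can be estimated is governed by the ratio of $\log(n/K)$ to $\log(L/h)$. When the ratio is at least one, the plug-in estimate is uniformly consistent in the range $\eta\to0$. When it is below one, an ambiguity of length $\Delta(h)$ remains for every method, and the proposed midpoint halves the worst error of the plug-in estimate. For MIDI the transition occurs at entropy $n^{-c}$. The denominator should therefore be reported together with the index.

The remainders decrease only logarithmically and their constants have not been optimized, so the limits should not be read as numerical guarantees for small samples. We have not determined the error when $nh$ is of order $\log n$, or when $n/K$ is bounded by a power of $\log n$. The corresponding question for $KM2$ and $KM3$, which divide by the larger and by the average entropy, is also left open.

\section{Table}

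\begin{table}[h]
\centering
\caption{Limiting worst errors on the grid of MIDI for $c=0.1$, when the smaller entropy is at least $n^{-\lambda}$ (Theorem \ref{thMidi})}
\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
Estimate & $\lambda\le0.1$ & $\lambda=0.2$ & $\lambda=0.5$ & $\lambda\uparrow1$\\
\hline
$\MIDI_x$ & 0 & 0.50 & 0.80 & 0.90\\
Proposed $\kappa^*$ & 0 & 0.25 & 0.40 & 0.45\\
Best possible & 0 & 0.25 & 0.40 & 0.45\\
\hline
\end{tabular}
\end{table}

\appendix
\section{Appendix: Concentration of self-bounding functions}

The following is a special case of the inequalities of \citet{MR} for $(a,b)$-self-bounding functions, with $a=2$ and $b=0$. Sharper forms are given by \citet{BLM}.

\begin{theorem}\label{thSB}
Let $Z$ be a nonnegative integrable function of $n$ independent random variables. Suppose that for each $j$ there is a function $Z_j$, not depending on the $j$th variable, such that at every point
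\[
0\le Z-Z_j\le1\quad(1\le j\le n),\qquad\sum_{j=1}^n(Z-Z_j)\le2Z .
\]
Then for every $z>0$,
\[
\Pr(|Z-\E Z|\ge z)\le2\exp\left(-\frac{z^2}{4(\E Z+z)}\right).
\]
\end{theorem}

\end{document}
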